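\documentclass[review]{elsarticle}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Unique continuation for stochastic parabolic equations in infinitely many variables and dimension-free uniqueness estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove unique continuation, at one time and from any set of positive measure, for stochastic parabolic systems on a Wiener space whose principal part is a diagonal Ornstein--Uhlenbeck operator. The lower order coefficients may be unbounded, provided that the lower order terms belong to $L^q$ for some $q>2$. For a potential $V$ it suffices that $\exp(c|V|^{2/3})$ be integrable, and the exponent $2/3$ is sharp for systems. As an application, the initial law of the one-dimensional stochastic Allen--Cahn equation is determined by the restriction of its law at one later time to any ball. For the stochastic heat equation with bounded potentials on $\R^N$, the method gives a one-time uniqueness estimate and an observability inequality whose constants are independent of $N$, for sets that are thick in terms of the heat kernel.
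\end{abstract}
\end{frontmatter}

\tableofcontents

\section{Introduction}
Unique continuation asks whether a solution that vanishes on a small set vanishes everywhere. For non-analytic coefficients, the answer depends on the number $N$ of variables. For $\Delta+V$ with $N\geq3$, it is positive when $V\in L^{N/2}_{\rm loc}$ \cite{JK}, and no smaller exponent suffices \cite{KT02}. For parabolic equations we refer to \cite{Poon,Esc,EFV,KT09}.

The stochastic theory began with \cite{Zhang}. In \cite{LY}, the authors obtained unique continuation from one time for stochastic heat equations. A Carleman estimate allowing a merely bounded noise coefficient was given in \cite{Liu}, and strong unique continuation was studied in \cite{LL}.

On the whole space, the free heat equation is observable exactly from thick sets \cite{EV,WWZZ}. Bounded potentials were treated in \cite{DWZ}, for sets containing equidistributed balls. In \cite{LYZZ}, which is our starting point, Liu, Yang, Zeng and Zhang proved a H\"older interpolation inequality and an observability inequality from such sets for the stochastic heat equation on $\R^N$. Recently, after the one-dimensional result \cite{Zhu}, Wang and Zhang \cite{WZ} obtained observability from measurable thick sets for deterministic heat equations with bounded space-time potentials. The constants in these results depend on $N$.

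The proof in \cite{LYZZ} uses a frequency function with a Gaussian weight. This weight still makes sense when $N=\infty$, while the accompanying comparison of balls and covering by cubes do not. The case $N=\infty$ arises naturally in the subject, because the \emph{law} of a stochastic partial differential equation solves a parabolic equation in infinitely many variables. Existence and uniqueness for such equations are well studied \cite{DaP,BDRS}, and zero sets of analytic functions obey a zero-one law \cite[Theorem 1.6]{AKSS}. However, we know of no unique continuation theorem for them with non-analytic coefficients. In view of \cite{KT02}, no condition $V\in L^p$ with $p<\infty$ can be enough.

This paper makes three contributions.
\begin{itemize}
\item We prove unique continuation from sets of positive measure on a Wiener space, under an exponential integrability condition on the coefficients and an $L^q$ condition, $q>2$, on the lower order terms (Theorem \ref{T1}). It applies to the law of the stochastic Allen--Cahn equation on an interval (Corollary \ref{C1}).
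\item We show that the condition on the potential has the optimal exponent in the class of systems (Theorem \ref{T2}).
\item For the equation of \cite{LYZZ}, we prove a one-time estimate and an observability inequality with constants independent of $N$, when thickness is measured by the heat kernel (Theorem \ref{T3} and Corollary \ref{C2}). The one-time estimate is weaker than a H\"older inequality.
\end{itemize}

As in \cite{Poon,Esc,KT09}, we work in self-similar variables, with Hermite expansions and a convex weight. We replace the frequency function by a truncated one, which is related to the cone conditions of \cite{MS} and the spectral median of \cite{HR}. Ergodicity of Cameron--Martin shifts takes the place of chains of balls. For Theorem \ref{T3}, the plan of lowering the frequency at most centers, the exponent $3/2$, and the fact that this exponent suffices for observability come from \cite{WZ}. Our way of lowering the frequency is different. We move the center at random and use the Carbery--Wright inequality \cite{CW}, in the spirit of random restrictions of polynomials \cite{KM}.

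Section 2 states the results, and Section 3 contains the common tools. Sections 4--6 prove the three theorems, Section 7 proves the corollaries, and Section 8 gives further comments.

\section{Problem formulation and main results}
Let $W$ be a real Brownian motion on a filtered probability space $(\Omega,\mathcal F,\F,\bP)$ satisfying the usual conditions, and let $T>0$. A subscript $\F$ indicates a space of adapted processes. We consider the operator
$$L=\sum_k\left(\partial_k^2-\alpha_kx_k\partial_k\right)$$
on a measure space $(X,\mu)$ in two settings.
\begin{itemize}
\item[(W)] $X=\R^{\mathbb N}$, the numbers $\alpha_k>0$ are arbitrary, and $\mu=\bigotimes_k\mathcal N(0,1/\alpha_k)$.
\item[(E)] $X=\R^N$, all $\alpha_k$ vanish, and $\mu$ is the Lebesgue measure.
\end{itemize}
In both settings $L$ generates the symmetric Markov semigroup
$$P_s\phi(x)=\int\phi\dd\mu_{s,x},\qquad
\mu_{s,x}=\bigotimes_k\mathcal N\big(e^{-\alpha_ks}x_k,q_k(s)\big),\qquad q_k(s)=2\int_0^se^{-2\alpha_kr}\dd r,$$
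which is strongly continuous on $L^1(\mu)$ and $L^2(\mu)$. Its Dirichlet form is $\int|\nabla\phi|^2\dd\mu$, where $|\nabla\phi|^2=\sum_k|\partial_k\phi|^2$, and we denote the form domain by $H^1$. Functions may take values in $\R^J$ for any finite $J$. We study solutions
$\varphi\in L^2_\F(\Omega;C([0,T];L^2(\mu)))\cap L^2_\F(0,T;H^1)$ of
\begin{equation}\label{eq}
\mathrm d\varphi-L\varphi\dd t=f\dd t+g\dd W(t),\qquad f,g\in L^2_\F(0,T;L^2(\mu)).
\end{equation}

In setting (W), we call a Borel function $\Theta\geq0$ on $X$ \emph{admissible} if, for some $K\geq1$,
\begin{equation}\label{adm}
\mathcal J(x):=\int_0^1P_s\Big(e^{\min\{\Theta/K,\,1/s\}}\Big)(x)\dd s<\infty\qquad\text{for $\mu$-a.e. }x.
\end{equation}
By the invariance of $\mu$, this holds whenever $e^{c\Theta}\in L^1(\mu)$ for some $c>0$. Our main result is the following.

\begin{theorem}\label{T1}
In setting {\rm(W)}, let $\varphi$ solve \eqref{eq} with
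\begin{equation}\label{ineq}
|f|\leq\Theta^{3/2}|\varphi|+\Theta^{1/2}|\nabla\varphi|,\qquad |g|\leq\Theta^{3/4}|\varphi|.
\end{equation}
Assume either that $\Theta$ is bounded, or that $\Theta$ is admissible and $f,g\in L^q(\Omega\times(0,T)\times X)$ for some $q>2$. Let $\omega\subset X$ be a Borel set with $\mu(\omega)>0$. If $\varphi(T)=0$ in $\omega$, $\bP$-a.s., then $\varphi(T)=0$ in $X$, $\bP$-a.s. When $\Theta$ is bounded, it also follows that $\varphi=0$ on $[0,T]$.
\end{theorem}

In particular, let $Lu=Vu$, where $u\in D(L)\cap L^q(\mu)$ with $q>2$, and $\exp(c|V|^{2/3})\in L^1(\mu)$ for some $c>0$. Then the zero set of $u$ has measure $0$ or $1$. For systems, the exponent $2/3$ cannot be lowered.

\begin{theorem}\label{T2}
In setting {\rm(W)} with $\alpha_k=k^2$, let $0<\kappa<1$. There are a function $\Theta$ with $\exp(\Theta^\kappa)\in L^1(\mu)$ and a bounded $u\in D(L)$ with values in $\R^{21}$ such that
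$$Lu\in\bigcap_{q<\infty}L^q(\mu),\qquad |Lu|\leq\Theta^{3/2}|u|,\qquad \{u=0\}=\{x_1\leq0\}.$$
\end{theorem}

When $\alpha_k=k^2$, sine series identify $\mu$ with the law of the Brownian bridge on the space $C_0[0,\pi]$ of continuous functions vanishing at the endpoints. Consider the stochastic Allen--Cahn equation driven by space-time white noise,
\begin{equation}\label{AC}
\mathrm du=(\partial_r^2u+u-u^3)\dd t+\sqrt2\dd\mathcal W,\qquad u(t,0)=u(t,\pi)=0.
\end{equation}

\begin{corollary}\label{C1}
Let $u,u'$ solve \eqref{AC} with random initial data in $C_0[0,\pi]$, independent of the noise. Let $\omega$ be a Borel set with $\mu(\omega)>0$, for instance any ball of $C_0[0,\pi]$. If the laws of $u(T)$ and $u'(T)$ have the same restriction to $\omega$, then $u(0)$ and $u'(0)$ have the same law.
\end{corollary}

We next return to setting (E) and to the equation of \cite{LYZZ},
\begin{equation}\label{she}
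\mathrm d\varphi-\Delta\varphi\dd t=a\varphi\dd t+b\varphi\dd W(t)\quad\text{in }\R^N\times(0,T),\qquad\varphi(0)=\varphi_0.
\end{equation}
Here $\varphi_0\in L^2_{\mathcal F_0}(\Omega;L^2(\R^N))$ and $a,b\in L^\infty_\F(0,T;L^\infty(\R^N))$. Put $M=2\|a\|_\infty+\|b\|_\infty^2$. Given $\delta\in(0,1]$ and $R\geq0$, we call a Borel set $\omega\subset\R^N$ \emph{$(\delta,R)$-thick at scale $s$} if every closed ball of radius $R$ contains a point $x$ with $P_s\one_\omega(x)\geq\delta$.

\begin{theorem}\label{T3}
There is an absolute constant $C$ with the following property. Let $N\geq1$, let $\omega$ be $(\delta,R)$-thick at scale $T/4$, and let
$\Lambda\geq2+M^2T^2+R^2/T+\ln(1/\delta)$.
Then every solution of \eqref{she} satisfies
\begin{equation}\label{interp}
\E\int_{\R^N}|\varphi(T)|^2\dd x\leq e^{-\Lambda}\,\E\int_{\R^N}|\varphi_0|^2\dd x
+e^{C\Lambda^{3/2}\ln(\Lambda/\delta)}\,\E\int_\omega|\varphi(T)|^2\dd x.
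\end{equation}
\end{theorem}

\begin{corollary}\label{C2}
Let $\omega$ be $(\delta,R)$-thick at every scale $s\leq T/4$, and let $E\subset(0,T)$ have positive measure. There is a constant $C=C(\delta,R,T,M,|E|)$, independent of $N$, such that every solution of \eqref{she} satisfies
$$\E\int_{\R^N}|\varphi(T)|^2\dd x\leq C\,\E\int_E\int_\omega|\varphi|^2\dd x\dd t.$$
\end{corollary}

\begin{remark}
Suppose that a probability measure $\nu$ on $\{|y|\leq R\}$ satisfies $\int\one_\omega(x+y)\,\nu(\mathrm dy)\geq\delta$ for a.e. $x$. Since convolutions commute, $\omega$ is then $(\delta,R)$-thick at every scale. Taking $\nu$ uniform on a cube of side $\ell$ covers all thick sets in the usual sense, including those of \cite{LYZZ}, with $R=\sqrt N\ell/2$. Taking $\nu$ uniform on a segment shows that thickness along one fixed direction gives parameters independent of $N$, however $\omega$ depends on the other variables.
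\end{remark}

\section{Preliminary lemmas}
We first recall three facts about Gaussian measures.

\begin{lemma}\label{gauss}
\begin{itemize}
\item[(i)] If $0\leq\phi\leq1$ is Borel and $\xi\in X$ has finitely many nonzero coordinates, then
$(P_s\phi(x+\xi))^2\leq e^{|\xi|^2/(2s)}P_s\phi(x)$.
\item[(ii)] If a Hilbert space valued function $p$ on a Gaussian space has only Hermite components of degree at most $d$, then $\|p\|_{L^4}\leq3^{d/2}\|p\|_{L^2}$.
\item[(iii)] There is an absolute constant $C_0\geq1$ such that, for the standard Gaussian measure $\gamma$ on $\R^N$, every Hilbert space valued polynomial $p$ of degree at most $d$, where $d\geq1$, and every $\eta>0$,
$$\gamma\big\{\|p\|<(\eta/(C_0d))^d\|p\|_{L^2(\gamma)}\big\}\leq\eta.$$
\end{itemize}
\end{lemma}

Part (i) is a case of Wang's Harnack inequality \cite{Wang}. It follows from the Cameron--Martin formula and the Cauchy--Schwarz inequality, since $e^{2\alpha_ks}q_k(s)\geq2s$. Part (ii) follows from Nelson's hypercontractivity \cite{Bog}. Part (iii) is \cite[Theorem 8]{CW}, applied to the polynomial $\|p\|^2$.

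Let $\mathfrak h_j$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. For a finitely supported multi-index $n$, define
$$c_n^s\phi(x)=\int\phi(y)\prod_k\mathfrak h_{n_k}\Big(\frac{y_k-e^{-\alpha_ks}x_k}{\sqrt{q_k(s)}}\Big)\,\mu_{s,x}(\mathrm dy),
\qquad \ell_n(s)=\sum_k\frac{2s\,n_k}{q_k(s)}.$$
Since $\int\mu_{s,x}\,\mu(\mathrm dx)=\mu$, each $c_n^s$ is a well-defined contraction on $L^2(\mu)$. The function $\ell_n$ is nondecreasing in $s$, and $\ell_n\geq|n|$, with equality in setting (E).

For a solution of \eqref{eq}, write $\rho_t=\E|\varphi(t)|^2$, so that $\rho\in C([0,T];L^1(\mu))$. Put $\|\phi\|_{s,x}^2=P_s(\E|\phi|^2)(x)$. At time $t$, scale $s$ and center $x$, we set
$$e_n=\E|c_n^s\varphi(t)(x)|^2,\qquad H=\sum_ne_n=P_s\rho_t(x),\qquad D=\sum_n\ell_ne_n,$$
and we write $H_{\leq d}=\sum_{|n|\leq d}e_n$ and $H_{>d}=H-H_{\leq d}$. By a \emph{zoom of length $S$ from $(t_1,s_1)$} we mean the path
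$$s=s_1e^{-\sigma},\qquad t=t_1+s_1-s,\qquad0\leq\sigma\leq S,$$
where we require $t\in[0,T]$. Along a zoom the center is fixed, and the quantities above are regarded as functions of $\sigma$. A dot denotes the derivative in $\sigma$. The proof of the next lemma is routine and is given in the Appendix.

\begin{lemma}\label{ode}
Fix a zoom. For $\mu$-a.e. $x$, after modification on a null subset of $(0,S)$, the functions $e_n$ are absolutely continuous on $[0,S]$ and
\begin{equation}\label{sys}
\dot e_n=-\ell_ne_n+r_n,\qquad
\sum_n|r_n|\leq s\big(2\sqrt H\,\|f(t)\|_{s,x}+\|g(t)\|_{s,x}^2\big).
\end{equation}
Moreover, $D=2s\|\nabla\varphi(t)\|_{s,x}^2$, and $H$, $D$ and $\sum_n|r_n|$ are integrable on $(0,S)$.
\end{lemma}

The ratio $D/H$ is the usual parabolic frequency. The following truncated version of its monotonicity requires no derivative of $g$.

\begin{lemma}\label{mono}
Let $\lambda,S\geq1$, and let $x$ be as in Lemma \ref{ode}. Suppose that, for some function $\mathcal E\geq0$,
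\begin{equation}\label{small}
\sum_n|r_n|\leq\frac{e^{-\sigma/4}}{64}\big(\sqrt\lambda\,H+\sqrt{HD}\big)+\mathcal E\qquad\text{a.e. on }(0,S),
\end{equation}
and that
\begin{equation}\label{A}
\mathcal A(x):=\frac{e^{\lambda/2}}{32}\int_{1/2}^1H\dd\sigma-H(0)-\int_0^Se^{2\lambda\sigma}\mathcal E\dd\sigma>0.
\end{equation}
Then $H(S)\geq e^{-2\lambda S}\mathcal A(x)$ and $H_{\leq3\lambda}(S)\geq H(S)/2$.
\end{lemma}

\begin{proof}
Let $\psi(0)=0$ and $\dot\psi=\lambda(2-e^{-\sigma/4})$, so that $\lambda\leq\dot\psi\leq2\lambda$. Set
$$z_n=\frac{\ell_n-\dot\psi}{\sqrt\lambda},\qquad \hat z_n=\max\{-1,\min\{1,z_n\}\},$$
$$Q=\sum_n\hat z_ne_n,\qquad G=\sqrt\lambda\sum_n(1+|z_n|)e_n.$$
Since $\dot\ell_n\leq0$, we have $\dot z_n\leq-\sqrt\lambda e^{-\sigma/4}/4$. Hence, by \eqref{sys},
\begin{align*}
e^{-\psi}\frac{\mathrm d}{\mathrm d\sigma}\big(e^\psi\hat z_ne_n\big)
&\leq-\sqrt\lambda\Big(z_n\hat z_n+\frac{e^{-\sigma/4}}4\one_{\{|z_n|<1\}}\Big)e_n+|r_n|\\
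&\leq-\frac{e^{-\sigma/4}}8\sqrt\lambda\,(1+|z_n|)e_n+|r_n|.
\end{align*}
From $H\leq\sqrt\lambda H\leq G$ and $D\leq2\lambda H+G$ we get $\sqrt\lambda H+\sqrt{HD}\leq4G$. Integrating, summing over $n$ and using \eqref{small}, we obtain
$$e^{\psi(S)}Q(S)+\frac1{16}\int_0^Se^{\psi-\sigma/4}G\dd\sigma\leq H(0)+\int_0^Se^\psi\mathcal E\dd\sigma.$$
On $[1/2,1]$ we have $e^{\psi-\sigma/4}\geq e^{\lambda/2}/2$. Therefore $Q(S)\leq-e^{-2\lambda S}\mathcal A(x)<0$. The first conclusion follows from $Q\geq-H$. If $|n|>3\lambda$, then $\hat z_n=1$. Thus $Q\geq H_{>3\lambda}-H_{\leq3\lambda}$, which gives the second conclusion.
\end{proof}

\section{Proof of Theorem \ref{T1}}
Let $Z=\{\rho_T=0\}$, so that $\mu(Z)>0$. Suppose, for a contradiction, that $\mu(Z)<1$. We use a constant $\epsilon\in(0,1)$, to be fixed in Step 1, and parameters $0<s_0\leq\min\{\epsilon,T\}$ and $S\geq1$. Put
$$\lambda=\epsilon/s_0,\qquad h=s_0e^{-S}.$$
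We consider the zoom of length $S$ from $(T+h-s_0,s_0)$. It ends at time $T$ and scale $h$.

\textbf{Step 1}. We verify \eqref{small}. Suppose first that $\Theta$ is admissible and $f,g\in L^q$, with $q<\infty$. Set
$$\vartheta=1-2/q,\qquad p=p(\sigma)=2\vartheta^{-1}\lambda(1+\sigma),\qquad F_t=\E\big(|f(t)|^2+|g(t)|^2\big).$$
We apply \eqref{ineq} on $\{\Theta\leq Kp\}$ and Young's inequality to the remaining part of $f$. Since $Kp\geq1$, Lemma \ref{ode} gives
$$\sum_n|r_n|\leq4s(Kp)^{3/2}H+\sqrt{2sKp}\,\sqrt{HD}+\mathcal E,\qquad
\mathcal E=sP_s\big(\one_{\{\Theta>Kp\}}F_t\big)(x).$$
As $s\lambda=\epsilon e^{-\sigma}$, we have
$$sp=2\vartheta^{-1}\epsilon(1+\sigma)e^{-\sigma},\qquad sp^{3/2}=(2\vartheta^{-1})^{3/2}\epsilon\sqrt\lambda\,(1+\sigma)^{3/2}e^{-\sigma}.$$
Hence we can fix $\epsilon=\epsilon(K,q)$ so that $sp\leq1$ and \eqref{small} holds, for all $s_0$ and $S$.

Since $2\lambda\sigma/\vartheta\leq p\leq1/s$, we have
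$$e^{2\lambda\sigma/\vartheta}\one_{\{\Theta>Kp\}}\leq e^{\min\{\Theta/K,\,1/s\}}.$$
Changing variables from $\sigma$ to $s$ and using H\"older's inequality, we get
$$\int_0^Se^{2\lambda\sigma}\mathcal E\dd\sigma\leq\mathcal J(x)^\vartheta\,Y(x)^{2/q},\qquad
Y=\int_h^{s_0}P_s\big(F_{T+h-s}^{q/2}\big)\dd s.$$
Both $Y$ and $H(0)$ are bounded in $L^1(\mu)$, uniformly in $s_0$ and $S$. By \eqref{adm}, it follows that
\begin{equation}\label{tight}
\lim_{C\to\infty}\ \sup_{s_0,S}\ \mu\Big\{H(0)+\int_0^Se^{2\lambda\sigma}\mathcal E\dd\sigma>C\Big\}=0.
\end{equation}
If $\Theta$ is bounded, we take $K\geq\sup\Theta$ and $\vartheta=1$. Then $\mathcal E=0$, and \eqref{small} and \eqref{tight} hold without the $L^q$ assumption.

\textbf{Step 2}. We claim that there is a finitely supported $\xi$ such that
\begin{equation}\label{shift}
|\xi|^2\leq\epsilon/(2e),\qquad\mu\{x\in Z:\ x+\xi\notin Z\}>0.
\end{equation}
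Finitely supported translations carry $\mu$ to equivalent measures. If the claim were false, then, using both $\xi$ and $-\xi$, we would have $\one_Z(\cdot+\xi)=\one_Z$ a.e. for all small finitely supported $\xi$. By iteration this would hold for all finitely supported $\xi$. For every $k$, the function $\one_Z$ would then agree a.e. with a function of $(x_j)_{j>k}$. This contradicts Kolmogorov's zero-one law.

Put $\bar\rho_t=\min\{\rho_t,1\}$. By \eqref{shift}, there is $c>0$ such that the set
$$Z_0=\{x\in Z:\ \bar\rho_T(x+\xi)^2\geq4c\}$$
has positive measure.

\textbf{Step 3}. We verify \eqref{A} on half of $Z_0$. For $\sigma\leq1$ we have $|\xi|^2/(2s)\leq\lambda/4$. By Lemma \ref{gauss}(i),
$$\int_{1/2}^1H\dd\sigma\geq e^{-\lambda/4}\,\Xi(x+\xi),\qquad\Xi=\int_{1/2}^1(P_s\bar\rho_t)^2\dd\sigma.$$
Along the zoom, $s\leq s_0$ and $|t-T|\leq s_0$. Hence $\Xi\to\bar\rho_T^{\,2}/2$ in $L^1(\mu)$ as $s_0\to0$, uniformly in $S$. Translation by $\xi$ preserves convergence in measure. Thus, for small $s_0$ and every $S\geq1$, the first term of \eqref{A} is at least $ce^{\lambda/4}/32$ on a subset of $Z_0$ of measure at least $3\mu(Z_0)/4$.

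Since $\lambda\to\infty$ as $s_0\to0$, \eqref{tight} allows us to fix $s_0$, and hence $\lambda$, so that
$$Z_S=\{x\in Z_0:\ \mathcal A(x)>0\}\quad\text{satisfies}\quad\mu(Z_S)\geq\mu(Z_0)/2\quad\text{for every }S\geq1.$$

\textbf{Step 4}. We let $S\to\infty$. Regard $\varphi(T)$ as a function on $(X,\mu_{h,x})$ with values in $L^2(\Omega;\R^J)$, and let $v$ be its projection onto Hermite degrees at most $3\lambda$. For a.e. $x\in Z_S$, Lemma \ref{mono} gives $\|v\|_{h,x}^2\geq H(S)/2>0$. Since $\varphi(T)$ vanishes on $Z$, H\"older's inequality and Lemma \ref{gauss}(ii) give
$$\|v\|_{h,x}^2=\langle\varphi(T),\one_{Z^c}v\rangle_{h,x}\leq\sqrt{H(S)}\;\mu_{h,x}(Z^c)^{1/4}\,3^{3\lambda/2}\|v\|_{h,x}.$$
Hence $P_h\one_{Z^c}\geq3^{-6\lambda}/4$ a.e. on $Z_S$, and
$$\int_ZP_h\one_{Z^c}\dd\mu\geq3^{-6\lambda}\mu(Z_0)/8\qquad\text{for all }0<h\leq s_0/e.$$
The left-hand side tends to $0$ as $h\to0$. This contradiction proves that $\varphi(T)=0$.

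\textbf{Step 5}. Suppose that $\Theta\leq K$ and that $\varphi$ is not identically zero. Let $T_*=\sup\{t\leq T:\rho_t\neq0\}$. By continuity, $T_*>0$ and $\rho_{T_*}=0$. Consider a zoom of length $1$, with initial scale $s_0$, that ends at time $T_*$. We have
$$\sum_n|r_n|\leq3sK^{3/2}H+\sqrt{2sK}\sqrt{HD}.$$
If $s_0$ is small, then \eqref{small} holds with $\mathcal E=0$ for every $\lambda\geq1$. By the definition of $T_*$, we have $\int_{1/2}^1H\dd\sigma>0$ for a set of centers of positive measure. At such a center \eqref{A} holds for large $\lambda$, and so $H(1)>0$. This contradicts $\rho_{T_*}=0$. \qed

\section{Proof of Theorem \ref{T2}}
As in the construction of Pli\'s \cite{Plis}, we pass from one solution to a faster decaying one on each of a sequence of layers. The size $\tau^{3/2}$ of the potential is that of Meshkov's examples \cite{Mesh,DZZ}. Here each layer uses a new Gaussian variable, and the potential is large only in the tails of that variable.

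Fix an even integer $\beta\geq2$ such that $\kappa(1+4/(3\beta))<1$. Constants in this section may depend on $\beta$ and $\kappa$. Let
$$F(y)=-y^{-\beta}\big(1+(\log_2y)^2\big),\qquad L_\tau=\partial_y^2+\partial_z^2-\tau z\partial_z.$$
The function $F$ is analytic on $(0,\infty)$, and $F'>0$ because $\beta>1/\ln2$.

\begin{lemma}\label{block}
There are $\eta,C>0$, a real function $\Phi$ on $[1/2,2]\times\R$ with $|\Phi-F|\leq y^{-\beta}/10$ and, for all large $\tau$, smooth maps $U_\tau:[1/2,2]\times\R\to\mathbb C^5$ such that
$$C^{-1}e^{\tau\Phi}\leq|U_\tau|\leq Ce^{\tau\Phi},\qquad|\nabla U_\tau|\leq C\tau e^{\tau\Phi},$$
$$|L_\tau U_\tau|\leq C\big(\tau^{-1}+\tau^{3/2}|z|\one_{\{|z|\geq\eta\}}\big)e^{\tau\Phi}.$$
\end{lemma}

\begin{proof}
For complex functions $\phi$ and $A$ of $(y,z)$,
\begin{equation}\label{wkb}
e^{-\tau\phi}L_\tau(e^{\tau\phi}A)=\tau^2(\phi_y^2+\phi_z^2-z\phi_z)A+\tau\mathcal T_\phi A+\Delta A,
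\end{equation}
where $\mathcal T_\phi A=2\phi_yA_y+(2\phi_z-z)A_z+A\Delta\phi$. By the Cauchy--Kovalevskaya theorem, we can solve successively, near $[1/4,4]\times\{0\}$,
$$\phi_z=z/2+i\sqrt{\phi_y^2-z^2/4},\qquad\mathcal T_\phi A_0=0,\qquad\mathcal T_\phi A_1=-\Delta A_0,$$
with $(\phi,A_0,A_1)=(F,1,0)$ at $z=0$. Indeed, $2\phi_z-z=2iF'\neq0$ there. By \eqref{wkb}, the function $V=e^{\tau\phi}(A_0+A_1/\tau)$ satisfies $L_\tau V=\tau^{-1}e^{\tau\phi}\Delta A_1$.

We have $\operatorname{Re}\phi-F=O(z^2)$, and the gradient of this difference is $O(|z|)$. Let $\zeta\in C_0^\infty(-4,4)$ equal $1$ on $[-3,3]$, and define
$$\Phi=F+\zeta(z/\eta)(\operatorname{Re}\phi-F)\qquad\text{on }[1/4,4]\times\R.$$
Then $\nabla\Phi=(F',0)+O(\eta)$, and $\Phi=F$ for $|z|\geq4\eta$. We fix $\eta$ so small that $|\Phi-F|\leq y^{-\beta}/10$, that $|\nabla\Phi|^2-z\Phi_z>0$, and that $|A_0|\geq1/2$ for $|z|\leq3\eta$.

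The first component of $U_\tau$ is $V$ times a cutoff in $z$ that equals $1$ for $|z|\leq2\eta$ and vanishes for $|z|\geq3\eta$. The cutoff produces an error $O(\tau e^{\tau\Phi})$ supported in $|z|\geq2\eta$.

For the other components, consider the points $p=(y_p,z_p)\in\tau^{-1/2}\mathbb Z^2$ with $1/3\leq y_p\leq3$ and $|z_p|\geq3\eta/2$. Choose $\xi_p\in\R^2$ with
$$\xi_p\perp2\nabla\Phi(p)-(0,z_p),\qquad|\xi_p|^2=(|\nabla\Phi|^2-z\Phi_z)(p).$$
These vectors are uniformly bounded. For the phase $\phi_p=\Phi+i\xi_p\cdot(y,z)$, the coefficient of $\tau^2A$ in \eqref{wkb} vanishes at $p$ and has uniformly bounded gradient. Let $A\in C_0^\infty((-1,1)^2)$ equal $1$ on $[-1/2,1/2]^2$, and put
$$V_p=e^{\tau\phi_p}A\big(\sqrt\tau((y,z)-p)\big).$$
For large $\tau$, the function $V_p$ is supported in $|z|\geq\eta$, and \eqref{wkb} gives $|L_\tau V_p|\leq C\tau^{3/2}|z|e^{\tau\Phi}$. The last four components of $U_\tau$ are the sums of the $V_p$ over the four classes of $\sqrt\tau p$ modulo $2$. Within a class the supports are disjoint, which gives the upper bounds. The lower bound comes from $V$ when $|z|\leq2\eta$, and from the nearest $p$ otherwise.
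\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
For $j\geq j_0$, with $j_0$ large, put
$$\tau_j=2^{\beta j},\qquad k_j=2^{(\beta/2+1)j},\qquad y_j=2^jx_1,\qquad z_j=2^jx_{k_j}.$$
Then $\alpha_{k_j}=4^j\tau_j$, and $\sqrt{\tau_j}z_j$ is a standard Gaussian variable independent of $x_1$. Let $\chi\in C_0^\infty(1/2,2)$ equal $1$ where $|\log_2y|\leq2/3$. Let $\chi_0(x_1)$ be smooth, equal to $0$ for $y_{j_0}\leq1$ and to $1$ for $y_{j_0}\geq2^{2/3}$. Define
$$u_j=e^{x_1^2/4}\chi(y_j)U_{\tau_j}(y_j,z_j),\qquad
u=\Big(\sum_{j\ \rm even}u_j,\ \sum_{j\ \rm odd}u_j,\ \chi_0\Big)\in\mathbb C^5\times\mathbb C^5\times\R.$$
The terms in each sum have disjoint supports, and $\{u=0\}=\{x_1\leq0\}$. A direct computation gives
\begin{equation}\label{Luj}
Lu_j=4^je^{x_1^2/4}\big(\chi L_{\tau_j}U_{\tau_j}+2\chi'\partial_yU_{\tau_j}+\chi''U_{\tau_j}\big)+\big(\tfrac12-\tfrac14x_1^2\big)u_j,
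\end{equation}
and Lemma \ref{block} gives
\begin{equation}\label{height}
\big|\tau_j\Phi(y_j,z_j)+x_1^{-\beta}\big(1+(\log_2y_j)^2\big)\big|\leq x_1^{-\beta}/10.
\end{equation}
Thus the smooth cylindrical functions $u_j$ satisfy
$$\|u_j\|_\infty+\|\nabla u_j\|_\infty+\|Lu_j\|_{L^q}\leq C_qe^{-c\tau_j}\qquad(q<\infty).$$
Since $L$ is closed, $u$ is a bounded element of $D(L)$, and $Lu\in L^q(\mu)$ for every finite $q$.

On the support of $\chi'(y_j)$ we have $2/3\leq|\log_2y_j|<1$. There, either $j=j_0$ and $\chi_0=1$, or one of the indices $j'=j\pm1$ satisfies $j'\geq j_0$ and $|\log_2y_{j'}|\leq1/3$. In the second case, \eqref{height} gives
$$e^{\tau_j\Phi(y_j,z_j)}\leq Ce^{-\frac2{15}x_1^{-\beta}}|u_{j'}|\leq Ce^{-c\tau_j}|u|.$$
In both cases, the terms of \eqref{Luj} containing $\chi'$ or $\chi''$ are at most $C|u|$. Also $|L\chi_0|\leq C|u|$, because $|u_{j_0}|$ is bounded below on the support of $\chi_0'$. Since $4^j\leq\tau_j$, we conclude that $|Lu|\leq\Theta^{3/2}|u|$ with
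$$\Theta^{3/2}=C+C\max_j\ \tau_j^{3/2+2/\beta}|z_j|\one_{\{|z_j|\geq\eta,\ 1/2<y_j<2\}}.$$
By the choice of $\beta$,
$$\Theta^\kappa\leq C+\tfrac14\max_j\ \tau_jz_j^2\one_{\{1/2<y_j<2\}}.$$
Now $\int e^{\tau_jz_j^2/4}\dd\mu=\sqrt2$, and each $x_1$ belongs to at most two of the layers $\{1/2<y_j<2\}$. By independence, $\int\exp(\Theta^\kappa)\dd\mu\leq e^C(1+2\sqrt2)$.
\end{proof}

\section{Proof of Theorem \ref{T3}}
In this section $C$ denotes an absolute constant. For equation \eqref{she}, the system \eqref{sys} becomes
\begin{equation}\label{flat}
\dot e_n=-|n|e_n+r_n,\qquad\sum_n|r_n|\leq sMH.
\end{equation}
We fix
$$\lambda=2^{14}\Lambda,\qquad m=\lceil\sqrt\lambda\,\rceil,\qquad B=100C_0m^2/\delta,\qquad\theta=B^{-13},\qquad\zeta=B^{-44m}.$$
The first lemma shows that, if a small part of the mass has low degree, then a short zoom makes the higher degrees negligible.

\begin{lemma}\label{zoom}
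Let $d\geq0$ be an integer. Consider a zoom of length $S=93\ln B$ whose initial scale $s_1$ satisfies $s_1M\leq B^{-137m}$. For a.e. center, if $H_{\leq d}(0)\geq\zeta H(0)>0$, then
$$H_{>d+m}(S)\leq B^{-48m}H(S),\qquad H(S)\geq\zeta B^{-93(d+1)}H(0).$$
\end{lemma}

\begin{proof}
Put $\epsilon=B^{-137m}$. By \eqref{flat}, for every integer $k\geq0$,
$$\dot H_{\leq d}\geq-dH_{\leq d}-\epsilon H,\qquad\dot H_{>k}\leq-(k+1)H_{>k}+\epsilon H.$$
As long as $H_{\leq d}>0$, the ratio $\varrho=H_{>d}/H_{\leq d}$ therefore satisfies
$$\dot\varrho\leq-\varrho+\epsilon(1+\varrho)^2.$$
Initially $\varrho<1/\zeta$. The right-hand side is negative near $\varrho=1/\zeta$, because $4\epsilon<\zeta$. Hence $\varrho\leq1/\zeta$ and $\dot H_{\leq d}\geq-(d+1)H_{\leq d}$. This shows that $H_{\leq d}$ stays positive, and it proves the second assertion.

The ratio $\varrho_1=H_{>d+m}/H_{\leq d}\leq\varrho$ satisfies $\dot\varrho_1\leq-m\varrho_1+4\epsilon\zeta^{-2}$. Thus
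$$\varrho_1(S)\leq B^{-93m}\zeta^{-1}+4\epsilon\zeta^{-2}=5B^{-49m}\leq B^{-48m}.\qedhere$$
\end{proof}

The second lemma shows that a random shift of the center creates some mass of lower degree. Let $\Pi_n$ be the projection onto Hermite degree $n$ for the standard Gaussian measure $\gamma$.

\begin{lemma}\label{rand}
Let $\mathcal K$ be a Hilbert space, and let $d$ be an integer with $2m\leq d\leq B$. Let $v\in L^2(\gamma;\mathcal K)$ satisfy $\|v\|=1$ and $\|\Pi_{>d}v\|^2\leq B^{-48m}$. Put $v_\xi(y)=v(\sqrt\theta\,\xi+\sqrt{1-\theta}\,y)$. Then, for $\xi$ outside a set of $\gamma$-measure at most $3/B$,
$$\|v_\xi\|^2\leq B,\qquad\|\Pi_{\leq d-2m}v_\xi\|^2\geq B^{-43m}.$$
\end{lemma}

\begin{proof}
In each variable we use the addition formula
$$\mathfrak h_n(\sqrt\theta\,\xi+\sqrt{1-\theta}\,y)=\sum_{i=0}^n\Big[\binom ni\theta^i(1-\theta)^{n-i}\Big]^{1/2}\mathfrak h_i(\xi)\mathfrak h_{n-i}(y).$$
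Together with Vandermonde's identity, it shows that the component of $v_\xi(y)$ of degree $i$ in $\xi$ and degree $n-i$ in $y$ has squared norm
$$\binom ni\theta^i(1-\theta)^{n-i}\|\Pi_nv\|^2$$
in $L^2(\gamma\otimes\gamma;\mathcal K)$. Let $w(\xi)=\Pi_{\leq d-2m}v_\xi$, and let $p$ be the sum of its Hermite components of degree at most $4m$ in $\xi$. This is a polynomial with values in $L^2(\gamma;\mathcal K)$. Keeping only $i=\min\{n,2m\}$ for each $n\leq d$, we get
$$\int\|p\|^2\dd\gamma\geq\theta^{2m}(1-\theta)^d\|\Pi_{\leq d}v\|^2\geq B^{-26m}/4.$$
A binomial variable with parameters $n\leq d$ and $\theta$ exceeds $4m$ with probability at most $(d\theta)^{4m}\leq B^{-48m}$. Therefore
$$\int\|w-p\|^2\dd\gamma\leq2B^{-48m}.$$
We now use Lemma \ref{gauss}(iii) with $\eta=1/B$, noting that $4C_0m\leq B$, and Markov's inequality. Each of the inequalities
$$\|p(\xi)\|^2\geq B^{-42m}/4,\qquad\|w(\xi)-p(\xi)\|^2\leq2B^{1-48m},\qquad\|v_\xi\|^2\leq B$$
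fails on a set of measure at most $1/B$. When all three hold, $\|w(\xi)\|^2\geq B^{-42m}/16\geq B^{-43m}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
\textbf{Step 1}. We define a random path of triples $(t,s,x)$. A \emph{shift} is the move
$$(t,s,x)\mapsto\big(t,\ (1-\theta)s,\ x+\sqrt{2\theta s}\,\xi\big),$$
where $\xi$ is a new standard Gaussian vector on an auxiliary probability space. It replaces the $L^2(\Omega)$-valued function $v(y)=\varphi(t,x+\sqrt{2s}\,y)$ by $v_\xi$. Starting at $(0,s_0,x)$, we perform
\begin{itemize}
\item[(a)] a zoom of length $138m\ln B$;
\item[(b)] $3m$ rounds, each consisting of a zoom of length $93\ln B$ and then a shift;
\item[(c)] a last zoom of length $93\ln B$.
\end{itemize}
All times and scales are deterministic multiples of $s_0$. Let $h$ be the final scale, let $\tau$ be the sum of the decrements $\theta s$ over all shifts, and put $s_*=h+\tau$. Then $s_*\leq B^{-138m}s_0$. Since zooms preserve $t+s$, the final time is $s_0-s_*$. We choose $s_0$ so that this time equals $T$. Then $T\leq s_0\leq2T$ and $s_*\leq T/8$. The final center $x'$ has law $\mu_{\tau,x}$.

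\textbf{Step 2}. We lower the degree. Since $s_0M\leq\sqrt\lambda/64$, condition \eqref{small} holds in (a) with $\mathcal E=0$. Let $\mathcal A(x)$ be the corresponding quantity \eqref{A}, and suppose that it is positive. By Lemma \ref{mono}, at the end of (a) we have
$$H_{\leq3m^2}\geq H/2,\qquad H\geq B^{-276m^3}\mathcal A(x),\qquad sM\leq B^{-137m}.$$

Suppose that $H_{\leq d}\geq\zeta H>0$ at the start of a round, where $m\leq d\leq3m^2$. We apply Lemma \ref{zoom}, and then Lemma \ref{rand} with $d+m$ in place of $d$. With conditional probability at least $1-3/B$, the round ends with $H_{\leq d-m}\geq\zeta H$, and it multiplies $H$ by at least $B^{-Cm^2}$. The exceptional centers of Lemma \ref{zoom} play no role, since the shifted centers have densities.

Starting from $d=3m^2$, we reach $d=0$ after $3m$ rounds, and we apply Lemma \ref{zoom} once more in (c). Outside an event of probability $9m/B\leq\delta/8$, we obtain at $(T,h,x')$
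\begin{equation}\label{end}
H_{>m}\leq B^{-48m}H,\qquad H\geq B^{-Cm^3}\mathcal A(x).
\end{equation}

\textbf{Step 3}. We prove a local observation estimate. Let
$$\omega'=\{x:\ P_{s_*}\one_\omega(x)\geq\delta/2\},$$
and let $x\in\omega'$ with $\mathcal A(x)>0$. The mean of $P_h\one_\omega(x')$ is at least $\delta/2$, so $P_h\one_\omega(x')\geq\delta/4$ with probability at least $\delta/4$. With probability at least $\delta/8$, both this and \eqref{end} hold.

On that event, let $p$ be the part of $\varphi(T)$ of degree at most $m$ in $L^2(\mu_{h,x'};L^2(\Omega))$. By Lemma \ref{gauss}(iii) with $\eta=1/B\leq\delta/8$, we have $\E|p|^2\geq B^{-4m}H/2$ on a subset of $\omega$ of $\mu_{h,x'}$-measure at least $1/B$. Hence
$$P_h(\one_\omega\rho_T)(x')\geq\tfrac12\|\one_\omega p\|_{h,x'}^2-H_{>m}\geq B^{-7m}H.$$
Averaging over $x'$ gives
\begin{equation}\label{local}
\mathcal A(x)\leq B^{Cm^3}P_{s_*}(\one_\omega\rho_T)(x)\qquad\text{for a.e. }x\in\omega'.
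\end{equation}
This inequality is trivial where $\mathcal A(x)\leq0$.

\textbf{Step 4}. We integrate over the centers. Put $s'=T/4-s_*\geq T/8$. If $P_{T/4}\one_\omega(x)\geq\delta$, then $P_{s'}\one_{\omega'}(x)\geq\delta/2$. By thickness and Lemma \ref{gauss}(i),
$$P_s\one_{\omega'}\geq\tfrac14\delta^2e^{-4R^2/T}\qquad\text{on }\R^N$$
for $s=s'$, and hence for all $s\geq s'$. This applies to the scales $s_0e^{-\sigma}$ with $\sigma\leq1$. The symmetry of $P_s$ and the energy estimate $\int\rho_T\dd x\leq e^{M(T-t)}\int\rho_t\dd x$ now yield
\begin{align*}
\int_{\omega'}\mathcal A\dd x&\geq\frac{\delta^2}{256}\,e^{\lambda/2-4R^2/T-MT}\int\rho_T\dd x-\int\rho_0\dd x\\
&\geq e^\Lambda\int\rho_T\dd x-\int\rho_0\dd x.
\end{align*}
By \eqref{local}, the left-hand side is at most $B^{Cm^3}\int_\omega\rho_T\dd x$. Since $m^3\ln B\leq C\Lambda^{3/2}\ln(\Lambda/\delta)$, we obtain \eqref{interp}.
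\end{proof}

\section{Proofs of Corollaries \ref{C1} and \ref{C2}}

\noindent\textbf{Proof of Corollary \ref{C1}}. Here $\|\cdot\|_p$ is the norm of $L^p(0,\pi)$. Put $U(x)=\int_0^\pi(x^4/4-x^2/2)\dd r$, and let $\mu_U$ be the probability measure proportional to $e^{-U}\mu$. We use three known properties of the transition semigroup $\mathcal P_t$ of \eqref{AC} (see \cite[Chapter 4]{DaP} and \cite{DRW}). In them, $\phi$ is bounded and Borel, and $C_t$ is locally bounded for $t>0$.
\begin{itemize}
\item $\mathcal P_t$ is symmetric in $L^2(\mu_U)$, and its Dirichlet form is the closure of $\int|\nabla\cdot|^2\dd\mu_U$ from smooth cylindrical functions.
\item $|\mathcal P_t\phi(x)-\mathcal P_t\phi(y)|\leq C_t\sup|\phi|\,\|x-y\|_2$.
\item $(\mathcal P_t\phi(x))^2\leq e^{C_t\|x-y\|_2^2}\,\mathcal P_t(\phi^2)(y)$.
\end{itemize}

\textbf{Step 1}. We show that the laws have bounded densities. The difference $w$ of two solutions driven by the same noise satisfies
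$$\frac{\mathrm d}{\mathrm dt}\|w\|_2^2\leq-\frac12\|w\|_4^4\leq-\frac1{2\pi}\|w\|_2^4,$$
so $\|w(t)\|_2^2\leq2\pi/t$. By the Markov property and the third property above, $(\mathcal P_{2t}\phi(x))^2\leq C_t'\mathcal P_{2t}(\phi^2)(y)$ for all $x,y$. Integrating in $y$ gives $\sup|\mathcal P_{2t}\phi|^2\leq C_t'\|\phi\|^2_{L^2(\mu_U)}$. By symmetry and duality, $\sup|\mathcal P_{4t}\phi|\leq C_t'\|\phi\|_{L^1(\mu_U)}$.

Thus, for $t>0$, the laws of $u(t)$ and $u'(t)$ have bounded densities with respect to $\mu_U$. Their difference $v(t)$ satisfies $v(t)=\mathcal P_{t-t_1}v(t_1)$ for $0<t_1<t$. By the second property, $v$ and $|\nabla v|$ are bounded on $[T/2,T]$.

\textbf{Step 2}. We derive the equation. Let $\phi$ be a smooth cylindrical function, bounded together with its gradient, and let $\chi\in C_0^\infty(\R)$ equal $1$ near $0$. The function $e^U\chi(U/n)\phi$ belongs to $H^1$. It therefore belongs to the domain of the form of $\mathcal P_t$, because $\mu_U\leq C\mu$. Testing the equation of $v$ with it and letting $n\to\infty$, we find that
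$$\partial_tv-Lv=-\nabla U\cdot\nabla v\qquad\text{on }(T/2,T)$$
in the sense of \eqref{eq}. Here $\nabla U(x)=x^3-x$. The right-hand side belongs to $L^q$ for every finite $q$, and \eqref{ineq} holds with $\Theta(x)=C(1+\|x\|_6^6)$.

\textbf{Step 3}. We check that $\Theta$ is admissible. The measure $\mu_{s,x}$ is the law of $e^{s\partial_r^2}x+G_s$, where $G_s$ is a centered Gaussian field. We have $\|e^{s\partial_r^2}x\|_6\leq\|x\|_6$, and the mean of $\|G_s\|_6$ is bounded uniformly in $s$. Since $q_k(s)\leq\min\{2s,k^{-2}\}$, every $\xi$ in the Cameron--Martin unit ball of $G_s$ satisfies $\|\xi\|_2^2\leq2s$ and $\|\xi'\|_2\leq1$. Hence
$$\|\xi\|_6^6\leq\|\xi\|_\infty^4\|\xi\|_2^2\leq\|\xi\|_2^4\|\xi'\|_2^2\leq4s^2.$$
Gaussian concentration \cite{Bog} gives $\mu_{s,x}\{\Theta>C_x+C's^2p^3\}\leq e^{-p}$ for all $p\geq0$, where $C'\geq1$ does not depend on $x$ and neither constant depends on $s$. For $p\leq2/s$ we have $s^2p^3\leq4p$. With $K=8C'$, it follows that
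$$\mu_{s,x}\{\Theta>Kp\}\leq e^{C_x-2p}\qquad\text{for }0\leq p\leq1/s.$$
So the integrand in \eqref{adm} is at most $1+e^{C_x}$.

Theorem \ref{T1} now gives $v(T)=0$. By the spectral theorem, the operators $\mathcal P_t$ are injective on $L^2(\mu_U)$. Hence $v(t)=0$ for $0<t\leq T$, and we conclude by letting $t\to0$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{C2}}. We follow the weighted telescoping argument of \cite[Proposition 2.2]{WZ}. The function $y(t)=e^{-Mt}\int\rho_t\dd x$ is nonincreasing. Choose $t_k\in(0,T]$ with $|E\cap(0,t_k)|=|E|k^{-1/4}$. Let $E_k$ be the later half, in measure, of $E\cap(t_{k+1},t_k)$. Then
$$t-t_{k+1}\geq|E_k|\geq\tfrac18|E|(k+1)^{-5/4}\qquad\text{for }t\in E_k.$$
The number $\Lambda_k=(k+1)^{5/2}-k^{5/2}$ is comparable to $k^{3/2}$. For large $k$ and $t\in E_k$, Theorem \ref{T3} therefore applies on $[t_{k+1},t]$ with $\Lambda=\Lambda_k$. Averaging over $E_k$, we get
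$$y(t_k)\leq e^{-\Lambda_k}y(t_{k+1})+\frac{e^{Ck^{9/4}\ln(k/\delta)}}{|E_k|}\int_{E_k}\int_\omega\rho_t\dd x\dd t.$$
Since $9/4<5/2$, there is $k_0=k_0(\delta,R,T,M,|E|)$ such that, for $k\geq k_0$,
$$e^{-k^{5/2}}y(t_k)-e^{-(k+1)^{5/2}}y(t_{k+1})\leq\int_{E_k}\int_\omega\rho_t\dd x\dd t.$$
Summing over $k\geq k_0$ and using $y(T)\leq y(t_{k_0})$ gives the result. \qed

\section{Further comments}
\subsection{Controllability with a cost independent of the dimension}
The duality argument in \cite[Section 6.1]{LYZZ} turns an observability constant into a bound on the control. By Corollary \ref{C2}, the backward stochastic heat equation considered there is null controllable from $\omega\times E$, for $\omega$ and $E$ as in that corollary, at a cost that does not depend on $N$.

\subsection{Questions left open}
The example in Theorem \ref{T2} is vector valued, and we do not know whether the exponent $2/3$ is optimal for real scalar equations. Estimate \eqref{interp} does not contain the H\"older inequality of \cite{LYZZ}, and we do not know whether a H\"older inequality holds with constants independent of $N$. Finally, our proofs use that the principal part has constant coefficients. They do not cover the laws of equations with multiplicative space-time white noise.

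\section{Appendix}
\noindent\textbf{Proof of Lemma \ref{ode}}. Consider the diffusion with generator $L$ started at $x$. Its coordinates are independent Gaussian processes. The values of the $k$-th coordinate at times $s$ and $s+r$ have correlation $e^{-\alpha_kr}\sqrt{q_k(s)/q_k(s+r)}$. Put
$$\kappa_n(s)=\prod_k\big(e^{2\alpha_ks}q_k(s)\big)^{n_k/2}.$$
Mehler's formula gives the following identity between bounded operators on $L^2(\mu)$:
$$\kappa_n(s)^{-1}c_n^sP_r=\kappa_n(s+r)^{-1}c_n^{s+r}.$$
Let $t_0=t_1+s_1$ and $\mathcal C_t=\kappa_n(t_0-t)^{-1}c_n^{t_0-t}$. Applying $\mathcal C_t$ to the mild form of \eqref{eq}, we obtain
$$\mathcal C_t\varphi(t)=\mathcal C_{t_1}\varphi(t_1)+\int_{t_1}^t\mathcal C_rf(r)\dd r+\int_{t_1}^t\mathcal C_rg(r)\dd W(r).$$
Since $q_k'=2-2\alpha_kq_k$, we have $s(\ln\kappa_n^2)'(s)=\ell_n(s)$. We apply It\^o's formula to the squared $L^2$ norm of $c_n^{t_0-t}\varphi(t)$ over an arbitrary Borel subset of $X$, take expectations, and use $\mathrm dt=s\dd\sigma$. For each $\sigma$ this gives, in $L^1(\mu)$,
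\begin{equation}\label{int}
e_n(\sigma)=e_n(0)+\int_0^\sigma(-\ell_ne_n+r_n)\dd\sigma',\qquad
r_n=s\,\E\big(2c_n^s\varphi\cdot c_n^sf+|c_n^sg|^2\big).
\end{equation}
By Fubini's theorem, for a.e. $x$, identity \eqref{int} holds for all $n$, for a.e. $\sigma$ and for $\sigma=S$. Its right-hand side is the required modification of $e_n$. The bound on $\sum_n|r_n|$ follows from Parseval's identity and the Cauchy--Schwarz inequality.

Let $n'$ be obtained from $n$ by adding $1$ to $n_k$. Gaussian integration by parts gives
$$c_n^s\partial_k\phi=\sqrt{(n_k+1)/q_k(s)}\;c_{n'}^s\phi$$
for smooth cylindrical $\phi$, and by density for all $\phi\in H^1$. Summing the squares over $n$ and $k$ gives $D=2s\|\nabla\varphi(t)\|_{s,x}^2$. Finally, $\int\|\phi\|_{s,x}^2\,\mu(\mathrm dx)=\E\|\phi\|_{L^2(\mu)}^2$. Hence $H$, $D$ and $\sum_n|r_n|$ are integrable over $(0,S)\times X$, and so over $(0,S)$ for a.e. $x$. \qed

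\begin{thebibliography}{99}
\bibitem{AKSS} A. Agrachev, S. Kuksin, A. Sarychev, A. Shirikyan, On finite-dimensional projections of distributions for solutions of randomly forced PDE's, arXiv:math/0603295.
\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, Amer. Math. Soc., 1998.
\bibitem{BDRS} V. I. Bogachev, G. Da Prato, M. R\"ockner, S. V. Shaposhnikov, An analytic approach to infinite-dimensional continuity and Fokker--Planck--Kolmogorov equations, arXiv:1305.7348.
\bibitem{CW} A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, Math. Res. Lett. 8 (2001).
\bibitem{DaP} G. Da Prato, \emph{Kolmogorov Equations for Stochastic PDEs}, Birkh\"auser, 2004.
\bibitem{DRW} G. Da Prato, M. R\"ockner, F.-Y. Wang, Singular stochastic equations on Hilbert spaces: Harnack inequalities for their transition semigroups, J. Funct. Anal. 257 (2009).
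\bibitem{DWZ} Y. Duan, L. Wang, C. Zhang, Observability inequalities for the heat equation with bounded potentials on the whole space, SIAM J. Control Optim. 58 (2020).
\bibitem{DZZ} T. Duyckaerts, X. Zhang, E. Zuazua, On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008).
\bibitem{EV} M. Egidi, I. Veseli\'c, Sharp geometric condition for null-controllability of the heat equation on $\R^d$ and consistent estimates on the control cost, Arch. Math. 111 (2018).
\bibitem{Esc} L. Escauriaza, Carleman inequalities and the heat operator, Duke Math. J. 104 (2000).
\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez, S. Vessella, Doubling properties of caloric functions, Appl. Anal. 85 (2006).
\bibitem{HR} M. Hairer, T. Rosati, Spectral gap for projective processes of linear SPDEs, preprint, 2023.
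\bibitem{JK} D. Jerison, C. E. Kenig, Unique continuation and absence of positive eigenvalues for Schr\"odinger operators, Ann. of Math. 121 (1985).
\bibitem{KM} Z. Kelley, R. Meka, Random restrictions and PRGs for PTFs in Gaussian space, Computational Complexity Conference, 2022.
\bibitem{KT02} H. Koch, D. Tataru, Sharp counterexamples in unique continuation for second order elliptic equations, J. Reine Angew. Math. 542 (2002).
\bibitem{KT09} H. Koch, D. Tataru, Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients, Comm. Partial Differential Equations 34 (2009).
\bibitem{LL} Z. Liao, Q. L\"u, Strong unique continuation property for stochastic parabolic equations, arXiv:1701.02136.
\bibitem{Liu} X. Liu, Global Carleman estimate for stochastic parabolic equations, and its application, ESAIM Control Optim. Calc. Var. 20 (2014).
\bibitem{LYZZ} Y. Liu, D. Yang, X. Zeng, C. Zhang, Quantitative uniqueness estimates for stochastic parabolic equations on the whole Euclidean space, arXiv:2402.12703.
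\bibitem{LY} Q. L\"u, Z. Yin, Unique continuation for stochastic heat equations, ESAIM Control Optim. Calc. Var. 21 (2015).
\bibitem{MS} J. Mallet-Paret, G. R. Sell, Inertial manifolds for reaction diffusion equations in higher space dimensions, J. Amer. Math. Soc. 1 (1988).
\bibitem{Mesh} V. Z. Meshkov, On the possible rate of decay at infinity of solutions of second order partial differential equations, Math. USSR-Sb. 72 (1992).
\bibitem{Plis} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, Bull. Acad. Polon. Sci. 11 (1963).
\bibitem{Poon} C.-C. Poon, Unique continuation for parabolic equations, Comm. Partial Differential Equations 21 (1996).
\bibitem{Wang} F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, Probab. Theory Related Fields 109 (1997).
\bibitem{WWZZ} G. Wang, M. Wang, C. Zhang, Y. Zhang, Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$, J. Math. Pures Appl. 126 (2019).
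\bibitem{WZ} M. Wang, C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.
\bibitem{Zhang} X. Zhang, Unique continuation for stochastic parabolic equations, Differential Integral Equations 21 (2008).
\bibitem{Zhu} X. Zhu, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials, arXiv:2610.05704.
\end{thebibliography}
\end{document}
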